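\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\err}{\mathrm{err}}

\title{A Sharp Threshold for the Equilibrium State of\\ Wide Feedback Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
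\maketitle

\begin{abstract}
Feedback spiking neural networks can be trained by implicit differentiation, provided that their average firing rates settle at a solution of a fixed-point equation. Existing guarantees need a contraction, symmetry or monotonicity condition on the weights, and they do not locate the point where equilibrium is lost. We locate it for wide networks with independent Gaussian weights. Let $\chi_*$ be the squared weight gain times the fraction of neurons that are neither silent nor saturated, computed from one scalar equation. For a class of inputs that includes centered Gaussian currents, the rates of integrate and fire neurons converge to an equilibrium if and only if $\chi_*\le1$. Below the threshold, the error after $T$ time steps has the optimal order $1/T$, and it is $O(1/T+1-\lambda)$ for neurons with leak factor $\lambda$. Nothing is assumed about the membrane potentials. In the same range the implicit Jacobian computed from the spikes is consistent, with error of exact order $T^{-1/2}$ without leak. Above the threshold, the rates never settle, and no change of neuron model brings them near a fixed point. For standard Gaussian inputs the threshold lies at a spectral norm of about $4.07$ times the firing threshold. For multi-layer networks it is governed by the product of the layerwise values of $\chi_*$.
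\end{abstract}

\section{Introduction}

Spike generation is discontinuous, which makes spiking neural networks (SNNs) difficult to train by gradient descent. Xiao et al.~\cite{xiao} proposed a way around this for feedback SNNs (FSNNs). If the average firing rates approach a solution of $\ba=\sigma(\bW\ba+\bb)$, where $\sigma$ is the clipped ReLU, one can differentiate that equation and ignore the spikes. Their method is called implicit differentiation on the equilibrium state (IDE).

The method depends on one question: \emph{when does a spiking network reach its equilibrium, and how many time steps does it need?} The convergence theorems of~\cite{xiao} assume that the spectral norm of $\bW$ is below the firing threshold. They also assume that a residual part of the membrane potential stays bounded, which is itself a statement about the trajectory under study. For leaky neurons, the error is only shown to be bounded. The experiments of~\cite{xiao} suggest that more is true. Networks with over $10^5$ neurons work with $30$ time steps, and the multi-layer models converge although the corresponding norm condition is not enforced.

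We answer the question for networks with Gaussian weights, as at a random initialization, when the width is large compared with the number of time steps. The answer is a phase transition. Its location is the classical edge of chaos of the associated \emph{non-spiking} network~\cite{scs,molgedey,poole}, but the usual analysis of that network does not apply to spikes. A spiking neuron has no finite Lipschitz constant, and its potential remembers the whole past. Its binary output never approaches its rate, so each neuron receives fluctuations of order one forever, and these are fed back through weights that are not contractive.

Our main tool is a Lyapunov function for the infinitely wide spiking network: the mean positive part of the membrane potential, measured against its growth at equilibrium. Up to a small error, it decreases over any time window on which the input is nearly steady. A multi-scale argument shows that such windows are always available. Our contributions are as follows.
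\begin{enumerate}
\item We prove a sharp threshold for the convergence of FSNNs to equilibrium, including the critical point. Below it, we obtain the optimal rate for the integrate and fire (IF) model and a quantitative bound for the leaky (LIF) model. To our knowledge, this is the first proof of such a transition in a deterministic spiking network with random weights.
\item Above the threshold, we show that the fixed-point residual stays bounded away from zero for every neuron model and every averaging window.
\item We prove that the Jacobian used by IDE is consistent throughout the subcritical phase. For IF neurons, accuracy $\epsilon$ takes $\Theta(1/\epsilon)$ time steps for the rates and $\Theta(1/\epsilon^2)$ for the Jacobian.
\item We extend the threshold to multi-layer FSNNs, where it allows the product of the spectral norms to grow exponentially with depth.
\end{enumerate}

\section{Related Work}

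\textbf{Convergence of Firing Rates.}\quad
Networks with symmetric connections are known to solve sparse coding and least squares problems~\cite{tang,chou}. For general feedback weights, the conditional theorems of~\cite{xiao} are our starting point. Oh and Lee~\cite{ohlee} recently proved convergence and tracking bounds under contraction in the maximum norm, including a steady-state LIF error proportional to the leak. Up to a bounded offset, the IF dynamics is also the Frank--Wolfe iteration for a variational inequality on the cube. For that iteration, Hough~\cite{hough} proved convergence for monotone operators, and Harks~\cite{harks} proved the rate $O(1/T)$ under an additional coercivity condition, with instance-dependent constants. These results concern every fixed network satisfying their hypotheses. Ours concern typical wide networks and hold well beyond monotonicity (Table~\ref{tab}).

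\textbf{Transition to Chaos in Random Networks.}\quad
For rate models, the transition was found by mean-field methods~\cite{scs,molgedey}. The criterion reappears in deep networks~\cite{poole} and is closely related to the stability of deep equilibrium models at initialization~\cite{agarwala}. Mean-field limits over a fixed number of steps are rigorous~\cite{moynot,yang}, and we use one as a black box. Whether spiking networks have a corresponding sharp transition has been debated~\cite{ostojic,kadmon,harish,engelken}. The closest prediction is due to Wieland et al.~\cite{wieland}. Using simulations and a self-consistency argument, they found a critical coupling for slow fluctuations in sparse networks of non-leaky IF neurons. Their model differs from ours, and their argument is not a proof of convergence.

\textbf{Techniques.}\quad
We construct the static equilibrium by iteration and Gaussian conditioning, as in Bolthausen~\cite{bolthausen}. The search for a scale on which a path is nearly linear is a simple case of quantitative differentiation~\cite{dorronsoro}. The negative result is an overlap gap argument~\cite{gamarnik}, close in spirit to the endogeny criterion of~\cite{aldous}. The use of a Gaussian comparison inequality after conditioning on iterates follows Celentano~\cite{celentano}.

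\section{Preliminaries}

\subsection{Spiking Neuron Models}

We use the discrete model of~\cite{xiao}, with reset by subtraction and a static input, in units where the firing threshold is $1$. The vector $\bb\in\mathbb R^n$ is the total external current, that is, the projected input plus the bias. Starting from $\mathbf u[0]=\mathbf s[0]=\mathbf 0$, the spikes and potentials follow
\begin{equation}\label{eq:model}
\begin{aligned}
\mathbf s[t]&=H\big(\lambda\mathbf u[t-1]+\bW\mathbf s[t-1]+\bb-1\big),\\
\mathbf u[t]&=\lambda\mathbf u[t-1]+\bW\mathbf s[t-1]+\bb-\mathbf s[t],
\end{aligned}
\end{equation}
where $H$ is the Heaviside function. The IF model has $\lambda=1$ and the LIF model has $0<\lambda<1$. The (weighted) average firing rate and the effective number of time steps are
\[
\ba[T]=\frac1\tau\sum_{t=1}^T\lambda^{T-t}\mathbf s[t],\qquad \tau=\sum_{t=1}^T\lambda^{T-t}.
\]
Note that $1/\tau=1-\lambda+\lambda^T/\tau\le 1-\lambda+1/T$.

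\subsection{The Equilibrium Equation and Implicit Differentiation}

Let $\sigma(y)=\min(\max(y,0),1)$ and $f(\ba)=\sigma(\bW\ba+\bb)$. An equilibrium is a fixed point of $f$. Put
\[
\bM(\ba)=\mathrm{Diag}\big(\mathbf 1\{0<\bW\ba+\bb<1\}\big),\qquad
\bJ(\ba)=\big(\bI-\bM(\ba)\bW\big)^{-1}\bM(\ba).
\]
At a nondegenerate equilibrium $\ba^*$, the gradients of a loss $\mathcal L$ are $\nabla_{\bb}\mathcal L=\bJ(\ba^*)^\top\nabla_{\ba}\mathcal L$ and $\nabla_{\bW}\mathcal L=(\nabla_{\bb}\mathcal L)\,\ba^{*\top}$. IDE evaluates these formulas at $\ba[T]$.

\subsection{Wide Random Networks}

The entries of $\bW$ are independent $\mathcal N(0,g^2/n)$ variables, where $g>0$ is the \emph{gain}. The entries of $\bb$ are independent of $\bW$ and are i.i.d.\ copies of a sub-Gaussian variable $b$ with $\PP(b>0)>0$. We write $|\bv|_n=\|\bv\|_2/\sqrt n$ and $\langle\bv,\bv'\rangle_n=\bv^\top\bv'/n$. The \emph{residual} is
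\[
\cR(T,\lambda)=\lim_{n\to\infty}\big|\ba[T]-f(\ba[T])\big|_n .
\]
This limit, and the others below, exist almost surely and are deterministic (Appendix~\ref{app:mf}). The residual is the per-neuron version of the quantity plotted in Figure~1 of~\cite{xiao}. ``With high probability'' (w.h.p.) refers to $n\to\infty$ with $T,\lambda$ fixed. Positive constants $c,C$ may change from line to line and depend only on $g$ and the law of $b$.

For a standard Gaussian $Z$ independent of $b$, define
\begin{equation}\label{eq:scalar}
y_q=b+g\sqrt q\,Z,\qquad Q(q)=\E\,\sigma(y_q)^2,\qquad \chi(q)=g^2\,\PP(0<y_q<1).
\end{equation}
Since $Q(0)>0$ and $Q(1)<1$, the equation $Q(q)=q$ has a least solution $q_*\in(0,1)$. Set
\[
\chi_*=\chi(q_*),\qquad \bar\chi=\max_{q_*\le q\le1}\chi(q).
\]
We call the input \emph{regular} if $\chi$ is nonincreasing on $(0,1]$. In that case $\bar\chi=\chi_*$. Any bias with values in $[0,1]$ plus an independent centered Gaussian is regular, because $\PP(0<b_0+\nu Z<1)$ decreases in $\nu$ for each $b_0\in[0,1]$. This covers a fixed input passed through centered Gaussian input weights with zero bias.

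\section{The Threshold for Equilibrium}

We first describe the forward dynamics on both sides of the threshold. We then turn to training and to multi-layer networks.

\subsection{Equilibrium States of Wide Feedback Spiking Neural Networks}

\subsubsection{Below the Threshold}

\begin{thm}\label{thm:conv}
If $\bar\chi\le1$, then $\cR(T,\lambda)\to0$ as $\tau\to\infty$. If $\bar\chi<1$, then for all $T\ge1$ and $\lambda\in(0,1]$,
\[
\cR(T,\lambda)\le \frac C\tau\le C\Big(\frac1T+1-\lambda\Big),
\]
and $\cR(T,1)\ge c/T$ for all large $T$.
\end{thm}

The proof is in Appendix~\ref{app:conv}. It shows that the rates of the infinitely wide network converge in mean square to a single equilibrium, with the same upper bounds.

\subsubsection{Above the Threshold}

A \emph{forward computation} is a finite sequence of vectors that starts with $\bb$. Each later vector is either $\bW$ times an earlier one, or a polynomially bounded Borel function of earlier ones applied coordinatewise. The instructions do not depend on $n$. Model~\eqref{eq:model} is an example, and so are its variants with hard reset, adaptive thresholds, synaptic filters or other averaging windows.

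\begin{thm}\label{thm:div}
Suppose $\chi_*>1$. There is $c>0$ such that the output $\ba$ of every forward computation, of any length, satisfies $\lim_n|\ba-f(\ba)|_n\ge c$. In particular, $\cR(T,\lambda)\ge c$ for all $T$ and $\lambda$. For the IF model there is also $\eta>0$ such that, for all large $T$,
\[
\max_{\eta T\le t\le T}\ \lim_{n\to\infty}\big|\ba[t]-\ba[T]\big|_n\ge\eta .
\]
\end{thm}

The proof is in Appendix~\ref{app:div}. Equilibria exist at every width by Brouwer's theorem, so the failure is one of reaching them. The two theorems together give an exact criterion.

\begin{cor}\label{cor}
For regular inputs, $\cR(T,\lambda)\to0$ as $\tau\to\infty$ if and only if $\chi_*\le1$.
\end{cor}

For the IF model, the residual potential $\mathbf u^+[T]$ that is assumed bounded in~\cite{xiao} has limiting root mean square $T\,\cR(T,1)+O(1)$. Thus, for regular inputs, that assumption holds in mean square when $\chi_*<1$, while $\mathbf u^+[T]$ grows linearly when $\chi_*>1$.

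\subsection{Training by Implicit Differentiation}

A small residual does not by itself justify IDE. There must be an exact equilibrium nearby, and the implicit Jacobian must be stable between the two points. Both hold in the whole subcritical range.

\begin{thm}\label{thm:grad}
Suppose $\bar\chi<1$. W.h.p., $f$ has a fixed point $\ba^*$ that is unique within $|\cdot|_n$-distance $c$ and is locally a smooth function of $(\bW,\bb)$, with $\partial\ba^*/\partial\bb=\bJ(\ba^*)$. There is $\tau_0$ such that, for each $(T,\lambda)$ with $\tau\ge\tau_0$, w.h.p.\ $\|\bJ(\ba[T])\|_2\le C$ and
\[
\big|\ba[T]-\ba^*\big|_n\le\frac C\tau,\qquad
\frac1{\sqrt n}\big\|\bJ(\ba[T])-\bJ(\ba^*)\big\|_F\le\frac C{\sqrt\tau}.
\]
For the IF model, the Jacobian error is also at least $c/\sqrt T$.
\end{thm}

The proof is in Appendix~\ref{app:grad}. The normalized Frobenius norm is the root mean square error made in back-propagating an independent standard Gaussian readout vector. The exponent $1/2$ arises because a fraction of order $1/T$ of the entries of the mask $\bM$ are wrong.

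\subsection{Feedback Networks with Several Layers}

Consider the multi-layer architecture of~\cite{xiao}, with $L$ layers of width $n$ and layer indices taken modulo $L$. Layer $1$ receives $\bW^1\mathbf s^L[t-1]+\bb^1$, and layer $l\ge2$ receives $\bW^l\mathbf s^{l-1}[t]+\bb^l$. The matrices and currents are independent and distributed as above, with gains $g_l$ and input laws $b^l$. Only $b^1$ needs to be positive with positive probability. Define $f_l,Q_l,\chi_l$ layer by layer, and let $\cR=\lim_n\sum_l|\ba^l[T]-f_l(\ba^{l-1}[T])|_n$.

\begin{thm}\label{thm:multi}
Let all inputs be regular, and consider the cyclic system $q_l=Q_l(q_{l-1})$. If some solution has $\prod_l\chi_l(q_{l-1})<1$, then $\cR(T,\lambda)\le C/\tau$ for all $T,\lambda$. If every solution has $\prod_l\chi_l(q_{l-1})>1$, then $\cR(T,\lambda)\ge c$ for all $T,\lambda$.
\end{thm}

The proof is in Appendix~\ref{app:multi}. Here the constants depend on all the layers. For centered Gaussian or zero currents we have $\chi_l<g_l^2/2$, so $\prod_lg_l\le2^{L/2}$ suffices. Since $\|\bW^l\|_2\to2g_l$, the product of the spectral norms may then be as large as $(2\sqrt2)^L$. Theorem~3 of~\cite{xiao} requires it to be below $1$.

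\section{The Threshold for Gaussian Inputs}

\begin{pro}\label{pro}
Let $b\sim\mathcal N(0,\nu_0^2)$ with $\nu_0>0$. Let $\nu_c$ be the unique positive solution of $\nu_0^2\,\PP(0<\nu Z<1)=\E(\nu Z-1)^+$, and let
\[
g_c=\PP(0<\nu_cZ<1)^{-1/2}>\sqrt2 .
\]
Then $\chi_*-1$ has the same sign as $g-g_c$.
\end{pro}

The proof is in Appendix~\ref{app:pro}. In particular, the common initialization variance $2/n$ is subcritical at every input strength. For $\nu_0=1$ the equation reduces to $\nu e^{-1/(2\nu^2)}=\sqrt{\pi/2}$, which gives $\nu_c\approx1.545$ and $g_c\approx2.036$.

\begin{table}[ht]
\centering
\caption{Range covered by each condition as $n\to\infty$, for $b\sim\mathcal N(0,1)$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Condition & Gain $g$ up to & $\|\bW\|_2$ up to & Necessary\\
\midrule
$\|\bW\|_\infty<1$ \cite{ohlee} & $O(n^{-1/2})$ & $O(n^{-1/2})$ & no\\
$\|\bW\|_2<1$ and bounded $\mathbf u^+$ \cite{xiao} & $0.5$ & $1$ & no\\
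$\bI-\bW$ strongly monotone \cite{hough,harks} & $0.707$ & $1.41$ & no\\
$\chi_*\le1$ (this paper) & $2.036$ & $4.07$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For wide Gaussian FSNNs with regular inputs, a single number decides whether the spikes solve the equilibrium equation. When $\chi_*<1$ they solve it at the optimal rate, and implicit differentiation is consistent. When $\chi_*>1$ no number of time steps that is independent of the width, and no choice of neuron model, is enough. The criterion involves only the weight variance and the fraction of neurons in their linear range, and it is much weaker than a bound on the spectral norm.

\begin{thebibliography}{99}\small
\bibitem{agarwala} A. Agarwala and S. Schoenholz. Deep equilibrium networks are sensitive to initialization statistics. \emph{ICML}, 2022.
\bibitem{aldous} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.}, 2005.
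\bibitem{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{celentano} M. Celentano. Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. \emph{Ann. Probab.}, 2024.
\bibitem{chou} C.-N. Chou, K.-M. Chung, and C.-J. Lu. On the algorithmic power of spiking neural networks. \emph{ITCS}, 2019.
\bibitem{dorronsoro} J. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 1985.
\bibitem{engelken} R. Engelken, F. Farkhooi, D. Hansel, C. van Vreeswijk, and F. Wolf. A reanalysis of ``Two types of asynchronous activity in networks of excitatory and inhibitory spiking neurons''. \emph{F1000Research}, 2016.
\bibitem{gamarnik} D. Gamarnik and A. Jagannath. The overlap gap property and approximate message passing algorithms for $p$-spin models. \emph{Ann. Probab.}, 2021.
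\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{harish} O. Harish and D. Hansel. Asynchronous rate chaos in spiking neuronal circuits. \emph{PLoS Comput. Biol.}, 2015.
\bibitem{harks} T. Harks. Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.
\bibitem{hough} M. Hough. Convergence of the Frank--Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.
\bibitem{kadmon} J. Kadmon and H. Sompolinsky. Transition to chaos in random neuronal networks. \emph{Phys. Rev. X}, 2015.
\bibitem{molgedey} L. Molgedey, J. Schuchhardt, and H. Schuster. Suppressing chaos in neural networks by noise. \emph{Phys. Rev. Lett.}, 1992.
\bibitem{moynot} O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. \emph{Probab. Theory Related Fields}, 2002.
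\bibitem{ohlee} H. Oh and Y. Lee. Spiking neural networks incrementally track firing-rate networks. arXiv:2611.27322, 2026.
\bibitem{ostojic} S. Ostojic. Two types of asynchronous activity in networks of excitatory and inhibitory spiking neurons. \emph{Nature Neurosci.}, 2014.
\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem{scs} H. Sompolinsky, A. Crisanti, and H.-J. Sommers. Chaos in random neural networks. \emph{Phys. Rev. Lett.}, 1988.
\bibitem{tang} P. T. P. Tang, T.-H. Lin, and M. Davies. Sparse coding by spiking neural networks: Convergence theory and computational results. arXiv:1705.05475, 2017.
\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. \emph{COLT}, 2015.
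\bibitem{wieland} S. Wieland, D. Bernardi, T. Schwalger, and B. Lindner. Slow fluctuations in recurrent networks of spiking neurons. \emph{Phys. Rev. E}, 92:040901, 2015.
\bibitem{xiao} M. Xiao, Q. Meng, Z. Zhang, Y. Wang, and Z. Lin. Training feedback spiking neural networks by implicit differentiation on the equilibrium state. \emph{NeurIPS}, 2021.
\bibitem{yang} G. Yang. Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. \emph{NeurIPS}, 2019. arXiv:1910.12478.
\end{thebibliography}

\appendix

\section{The Infinitely Wide Network}\label{app:mf}

Let $\cH$ be the $L^2$ space generated by $b$ and independent standard Gaussians $Z_1,Z_1',Z_2,Z_2',\dots$. Its norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Fix an orthonormal basis $(\varphi_k)$ of $\cH$, and define bounded operators by $\cW\varphi_k=gZ_k$ and $\cW'\varphi_k=gZ_k'$. Then $(\cW h)_{h\in\cH}$ is a centered Gaussian family, independent of $b$, with covariance $g^2\langle h,h'\rangle$. In particular, $b+\cW h$ has the law of $y_q$ with $q=\|h\|^2$.

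Any forward computation can be run in $\cH$, with $(b,\cW)$ in place of $(\bb,\bW)$. We use light letters for the results, and write $f(h)=\sigma(b+\cW h)$.

\begin{fact}[{\cite[Theorem 5.4]{yang}}]\label{fact:tp}
Let $\bv^1,\dots,\bv^k$ be a forward computation and $v^1,\dots,v^k$ its counterpart in $\cH$. For every polynomially bounded Borel function $\psi$, almost surely
\[
\frac1n\sum_{i=1}^n\psi(\bv^1_i,\dots,\bv^k_i)\to\E\,\psi(v^1,\dots,v^k).
\]
The same holds with several independent matrices and further independent Gaussian input vectors.
\end{fact}

The cited theorem requires neither continuity nor nondegenerate covariances. It is stated for Gaussian inputs, and it applies here because a sub-Gaussian $b$ is distributed as a linearly bounded function of a Gaussian. Hence $\cR(T,\lambda)=\|a[T]-f(a[T])\|$.

We need two more scalar functions:
\[
S(q)=\E(y_q-1)^+,\qquad \Psi(q)=\E\int_0^{y_q}\sigma(y)\,dy=S(q)+\tfrac12Q(q).
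\]
For $q>0$, the variable $y_q$ has a bounded, continuous, positive density $p_q$. The heat equation gives
\begin{equation}\label{eq:heat}
S'(q)=\tfrac12g^2p_q(1)>0,\qquad \Psi'(q)=\tfrac12\chi(q).
\end{equation}

For $|\gamma|\le q$, let $\Gamma_q(\gamma)=\E\,\sigma(b+Y)\sigma(b+Y')$, where $(Y,Y')$ is centered Gaussian and independent of $b$, with variances $g^2q$ and covariance $g^2\gamma$. This function is jointly continuous. By the Hermite expansion given $b$, it is a power series in $\gamma/q$ with nonnegative coefficients. Infinitely many are nonzero, since $\sigma$ is not a polynomial. So $\Gamma_q$ is increasing and strictly convex on $[0,q]$, and
\[
\Gamma_q(q)=Q(q),\qquad\Gamma_q'(q)=\chi(q).
\]

\begin{lem}\label{lem:least}
Every solution $q>q_*$ of $Q(q)=q$ has $\chi(q)>1$.
\end{lem}
\begin{proof}
Let $(Y_1,Y_2)$ be centered Gaussian and independent of $b$, with variances $g^2q_*$, $g^2q$ and covariance $g^2\gamma$. Put $a_i=\sigma(b+Y_i)$ and $z_i=b+Y_i-a_i$. The map $\gamma\mapsto\E a_1a_2$ is continuous and sends $[0,\sqrt{q_*q}]$ into itself. So we can choose $\gamma=\E a_1a_2<q$. Now $\E a_2z_2=S(q)$ and $\E a_2z_1\le\E z_1^+=S(q_*)<S(q)$. Gaussian integration by parts gives
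\[
0<\E a_2(z_2-z_1)=(\chi(q)-1)(q-\gamma).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:eq}
If $\chi_*\le1$, the iterates $a^0=\sqrt{q_*}$, $a^{k+1}=f(a^k)$ all have squared norm $q_*$, and they converge in $\cH$ to a fixed point $a^*$.
\end{lem}
\begin{proof}
The norm is preserved because $Q(q_*)=q_*$. Write $\Gamma=\Gamma_{q_*}$. Strict convexity and $\Gamma'(q_*)\le1$ give $\Gamma(\gamma)>\gamma$ on $[0,q_*)$. Hence, uniformly in $j$,
\[
\langle a^{k+j},a^k\rangle=\Gamma^{\circ k}(\langle a^j,a^0\rangle)\ge\Gamma^{\circ k}(0)\to q_*.
\]
The sequence is therefore Cauchy, and $f$ is Lipschitz.
\end{proof}

When $\chi_*\le1$, we set
\[
y^*=b+\cW a^*,\qquad m=\mathbf 1\{0<y^*<1\},\qquad\delta=\mathrm{dist}(y^*,\{0,1\}),\qquad\beta=g^2p_{q_*}(1)>0.
\]
For every $h\in\cH$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\langle a^*,\cW h\rangle=\chi_*\langle a^*,h\rangle,\qquad
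\langle\mathbf 1\{y^*\ge1\},\cW h\rangle=\beta\langle a^*,h\rangle .
\end{equation}
We often write $h=\kappa a^*+h^\perp$ with $h^\perp\perp a^*$. Then $\cW h^\perp$ is independent of $(b,y^*)$.

\begin{lem}\label{lem:lin}
If $\chi_*<1$, then $\|h\|\le C\|h-m\cW h\|$ for all $h\in\cH$.
\end{lem}
\begin{proof}
Let $d=h-m\cW h$. Since $ma^*=a^*-\mathbf 1\{y^*\ge1\}$, Eq.~\eqref{eq:stein} gives $\langle a^*,d\rangle=(1-\chi_*+\beta)\kappa q_*$. So $|\kappa|\le C\|d\|$. By independence, $\|m\cW h^\perp\|=\sqrt{\chi_*}\|h^\perp\|$. Therefore $(1-\sqrt{\chi_*})\|h^\perp\|\le\|d\|+(1+g)|\kappa|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We work in $\cH$. In pathwise inequalities, $O(1)$ denotes a random variable whose $L^2$ norm is bounded uniformly in $T$, $\lambda$ and the deterministic times involved.

\subsection{A Common Clock for the IF and LIF Models}

Fix $T$ and $\lambda$. Let $\omega_t=\lambda^{T-t}\le1$ and $\theta_t=\omega_1+\dots+\omega_t$, so that $\theta_0=0$ and $\theta_T=\tau$. Define
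\[
N(\theta_t)=\sum_{j=1}^t\omega_js[j],\qquad\widetilde N(\theta_t)=\sum_{j=1}^t\omega_js[j-1],
\]
and interpolate linearly on $[0,\tau]$. Both paths have slopes in $[0,1]$, and $N(\tau)=\tau a[T]$. We have $|\widetilde N-N|\le1$, because at $\theta_t$ the difference is $\sum_{j<t}(\omega_{j+1}-\omega_j)s[j]-\omega_ts[t]$. The accumulated input and the potential are
\[
X(x)=xb+\cW\widetilde N(x),\qquad U=X-N.
\]
They satisfy $\|X'\|\le\|b\|+g$ and, by~\eqref{eq:model}, $U(\theta_t)=\omega_tu[t]$. Thus $U(\theta_t)\ge0$ if $s[t]=1$, and $U(\theta_t)\le1$ if $s[t]=0$.

\begin{lem}\label{lem:path}
For $0\le x\le x'\le\tau$,
\begin{align}
U(x')^+-U(x)^+&\le\max_{z\in[x,x']}\big[X(x')-X(z)-(x'-z)\big]+O(1),\label{eq:pa}\\
U(x')^+-U(x)^++N(x')-N(x)&\le\max_{z\in[x,x']}\big[X(z)-X(x)\big]+O(1),\label{eq:pb}\\
U(x')&\ge\min_{z\in[0,x']}\big[X(x')-X(z)\big]-O(1),\label{eq:pc}\\
x'-N(x')&\le\max_{z\in[0,x']}\big[z-X(z)\big]+O(1).\label{eq:pd}
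\end{align}
\end{lem}
\begin{proof}
Moving the endpoints inward to the nearest grid points costs $O(1)$, and intervals containing no grid point are trivial. So take $x=\theta_i$ and $x'=\theta_j$, and use subscripts for values on the grid.

Let $k$ be the last step in $(i,j]$ without a spike, or $k=i$ if there is none. Then $U_k\le U_i^++1$ and $N_j-N_k=\theta_j-\theta_k$. This gives~\eqref{eq:pa}, since the maximum there is nonnegative. For $i=0$ it also gives $\theta_j-N_j=\theta_k-X_k+U_k$, and hence~\eqref{eq:pd}.

Now let $k$ be the last step in $(i,j]$ with a spike, or $k=i$. Then $N_j=N_k\le\max(X_k,N_i)$. Since $U^++N=\max(X,N)$, this gives~\eqref{eq:pb}. For $i=0$ we have $U_k\ge0$ and $U_j=U_k+X_j-X_k$, which gives~\eqref{eq:pc}.
\end{proof}

\subsection{Dissipation of Stored Charge}

For an interval $I=[x,x']$ of length $\ell>0$, write $\Delta_I$ for the increment over $I$, and put
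\[
r_I=\Delta_I\widetilde N/\ell\in[0,1],\qquad q_I=\|r_I\|^2,\qquad y_I=b+\cW r_I .
\]
The chord of $X$ over $I$ has slope $y_I$. Let $D_I$ be the maximal distance between $X$ and this chord on $I$. Inequalities~\eqref{eq:pa} and~\eqref{eq:pb} give
\begin{align*}
\Delta_IU^+&\le\ell\min\{(y_I-1)^+,\ y_I^+-r_I\}+2D_I+O(1)\\
&=\ell\big[(y_I-1)^+-(r_I-\sigma(y_I))^+\big]+2D_I+O(1).
\end{align*}
In words, a neuron that fires faster than its input warrants must spend stored charge. For $r,r'\in[0,1]$ we have $(r-r')^+\ge\frac12(r^2-r'^2)^+$. Taking expectations, we obtain
\begin{equation}\label{eq:block}
\E\,\Delta_IU^+\le\ell\Big[S(q_I)-\tfrac12\big(q_I-Q(q_I)\big)^+\Big]+2\,\E D_I+C .
\end{equation}

The deviation $D_I$ may be of order $\ell$. The next lemma removes this difficulty. Let $\mathcal D_k$ be the partition of $I$ into $2^k$ equal intervals.

\begin{lem}\label{lem:flat}
For every integer $K\ge1$, $\ \frac1K\sum_{k=0}^{K-1}\sum_{I'\in\mathcal D_k}\E D_{I'}\le C\ell/\sqrt K$.
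\end{lem}
\begin{proof}
Let $X_j$ be the piecewise linear interpolant of $X$ on $\mathcal D_j$, and let $\alpha_j^2=\ell^{-1}\E\int_I(X_{j+1}'-X_j')^2$. The $X_j'$ are the orthogonal projections of $X'$ onto increasing subspaces, so $\sum_j\alpha_j^2\le(\|b\|+g)^2$. The function $X_{j+1}-X_j$ vanishes at the endpoints of $\mathcal D_j$. Hence, for $I'\in\mathcal D_k$ and $j\ge k$,
\[
\max_{I'}|X_{j+1}-X_j|^2\le2^{-j}\ell\int_{I'}(X_{j+1}'-X_j')^2 .
\]
We also have $D_{I'}\le\sum_{j\ge k}\max_{I'}|X_{j+1}-X_j|$. By Cauchy--Schwarz,
\[
\sum_{I'\in\mathcal D_k}\E D_{I'}\le\ell\sum_{i\ge0}2^{-i/2}\alpha_{k+i}.
\]
Finally, $\frac1K\sum_{k<K}\alpha_{k+i}\le(\|b\|+g)/\sqrt K$ for each $i$.
\end{proof}

Define the excess stored charge by
\[
G(x)=\E\,U(x)^+-xS(q_*).
\]
Write $\err(\ell)=C(2+\ell)/\sqrt{\log(2+\ell)}$. This function is increasing and is $o(\ell)$ as $\ell\to\infty$.

\begin{lem}\label{lem:diss}
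If $\bar\chi\le1$, then $\Delta_IG\le-\frac12(1-\bar\chi)\,\ell\,(q_I-q_*)^++\err(\ell)$ for every interval $I$.
\end{lem}
\begin{proof}
We bound the bracket in~\eqref{eq:block} using~\eqref{eq:heat}. If $q_I\le q_*$, it is at most $S(q_I)\le S(q_*)$. If $q_I\ge q_*$, it is at most
\[
\Psi(q_I)-\tfrac12q_I\le\Psi(q_*)-\tfrac12q_*-\tfrac12(1-\bar\chi)(q_I-q_*)=S(q_*)-\tfrac12(1-\bar\chi)(q_I-q_*).
\]
Apply this to every $I'\in\mathcal D_k$ and add the results. Since $r_I$ is the average of the $r_{I'}$ and $r\mapsto(\|r\|^2-q_*)^+$ is convex,
\[
\Delta_IG\le-\tfrac12(1-\bar\chi)\ell(q_I-q_*)^++2\sum_{I'\in\mathcal D_k}\E D_{I'}+C2^k .
\]
Average over $k<K=\lceil\frac12\log_2(2+\ell)\rceil$ and use Lemma~\ref{lem:flat}.
\end{proof}

\subsection{Convergence up to the Critical Point}

Assume $\bar\chi\le1$. Let $e(x)=\widetilde N(x)-xa^*$, $\zeta=\cW e$ and $p=\langle a^*,e\rangle$. Then
\begin{equation}\label{eq:U}
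X(x)=xy^*+\zeta(x),\qquad\big|U(x)-x(y^*-a^*)-\zeta(x)+e(x)\big|\le1 .
\end{equation}
Note that $a^*(y^*-a^*)=(y^*-a^*)^+=(y^*-1)^+$. Apply~\eqref{eq:stein} to the inequalities $U^+\ge\mathbf 1\{y^*\ge1\}(X-x)$ and $U^+\ge a^*U$. This gives
\begin{equation}\label{eq:lower}
G\ge\beta p,\qquad 0\le\E(U^+-a^*U)\le G+(1-\chi_*)p+1 .
\end{equation}

Consider any sequence of pairs $(T,\lambda)$ with $\tau\to\infty$, and let $h=e(\tau)/\tau=\kappa a^*+h^\perp$. Lemma~\ref{lem:diss} gives $G(\tau)\le\err(\tau)$. By~\eqref{eq:lower}, $\E(U^+-a^*U)(\tau)=o(\tau)$. Since $U^+-a^*U\ge m\delta|U|$ and $\delta>0$ almost surely, Eq.~\eqref{eq:U} shows that
\[
m(\cW h-h)\to0\quad\text{in probability}.
\]
As $|h|\le1$, it follows that $\PP(m=1,|\cW h|>2)\to0$. The variable $\cW h^\perp$ is a centered Gaussian independent of $(b,y^*)$, so this probability is at least $\PP(m=1)\,\PP(g\|h^\perp\||Z|>2)$. Hence $h^\perp\to0$. Then $\kappa m(\cW a^*-a^*)=-\kappa mb$ tends to $0$ in probability, and $\PP(mb\ne0)>0$ forces $\kappa\to0$. Thus $a[T]\to a^*$, which proves the first claim of the theorem.

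\subsection{The Optimal Rate}\label{app:rate}

Now assume $\bar\chi<1$. By~\eqref{eq:lower}, $G+1\ge c|p|$. By~\eqref{eq:U}, $G\le1+(1+g)\|e\|$. Also,
\[
\|\Delta_Ie\|^2/\ell=\ell\,\|r_I-a^*\|^2=\ell(q_I-q_*)-2\Delta_Ip .
\]
Let $\cE=\Lambda(G+1)+2p$ for a large constant $\Lambda\ge2/(1-\bar\chi)$. Lemma~\ref{lem:diss} yields
\begin{equation}\label{eq:energy}
0\le\cE\le C(1+\|e\|),\qquad\|e(x')-e(x)\|^2\le\ell\,\big[\cE(x)-\cE(x')+\err(\ell)\big],
\end{equation}
where $\ell=x'-x$.

We next bound the deviation of the neurons from linear behavior:
\begin{equation}\label{eq:defect}
|e(x)-m\zeta(x)|\le\max_{0\le z\le x}\big(|\zeta(x)-\zeta(x-z)|-\delta z\big)+\max_{0\le z\le x}\big(|\zeta(z)|-\delta z\big)+O(1).
\end{equation}
Both maxima are nonnegative. To prove~\eqref{eq:defect}, apply Lemma~\ref{lem:path} on $[0,x]$ and use~\eqref{eq:U}.
\begin{itemize}
\item If $m=1$, then $\delta\le y^*\le1-\delta$ and the left side is $|U(x)|+O(1)$. Use~\eqref{eq:pa} and~\eqref{eq:pc}.
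\item If $y^*=-\delta$, the left side is $N(x)+O(1)$. Use~\eqref{eq:pb}.
\item If $y^*=1+\delta$, the left side is $x-N(x)+O(1)$. Use~\eqref{eq:pd}.
\end{itemize}

Neurons with small $\delta$ have long memories. The next lemma shows that they are too few to matter. It requires no independence between $\delta$ and the process.

\begin{lem}\label{lem:gauss}
Let $Y_k$ be centered Gaussian processes on $[0,\infty)$ with continuous piecewise linear paths and $Y_k(0)=0$. Suppose that $\|Y_k(z)\|,\|Y_k'(z)\|\le C$, and that $\sup_{z\le K}\|Y_k(z)\|\to0$ as $k\to\infty$ for every $K$. Then $\big\|\sup_{z\ge0}(|Y_k(z)|-\delta z)\big\|\to0$.
\end{lem}
\begin{proof}
Let $B_k=\sup_{z\ge1}z^{-1/8}|Y_k(z)|$. Gaussian moment bounds give
\[
\E B_k^{16}\le\sum_{j\ge1}j^{-2}\,\E\Big(|Y_k(j)|+\int_j^{j+1}|Y_k'|\Big)^{16}\le C .
\]
For $z\ge K\ge1$,
\[
(|Y_k(z)|-\delta z)^+\le|Y_k(z)|^{6/5}(\delta z)^{-1/5}\le B_k^{6/5}\delta^{-1/5}K^{-1/20}.
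\]
Since $y^*$ has a bounded density, $\E\delta^{-4/5}<\infty$. By Cauchy--Schwarz, the last expression has $L^2$ norm at most $CK^{-1/20}$. On $[0,K]$ we have $\E\max Y_k^2\le2\int_0^K\|Y_k\|\|Y_k'\|\to0$. Let $k\to\infty$ and then $K\to\infty$.
\end{proof}

We claim that $\|e(x)\|$ is bounded uniformly in $T$, $\lambda$ and $x$. Suppose not, and take a sequence of pairs $(T,\lambda)$ along which $A=\max_{[0,\tau]}\|e\|\to\infty$. We omit the index of this sequence. Call a corresponding sequence of times $x\in[0,\tau]$ \emph{quiet} if, for every fixed $K$,
\[
\sup_{0\le z\le\min(KA,x)}\|e(x)-e(x-z)\|=o(A).
\]

\emph{Step 1: quiet sequences satisfy $\|e(x)\|=o(A)$.} By~\eqref{eq:energy} on $[0,z]$, we have $\|e(z)\|^2\le KA\,[C+\err(KA)]=o(A^2)$ for $z\le\min(KA,\tau)$. So Lemma~\ref{lem:gauss} applies to both of the processes
\[
z\mapsto A^{-1}\big[\zeta(x)-\zeta((x-Az)^+)\big],\qquad z\mapsto A^{-1}\zeta(\min(Az,x)).
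\]
Their values and derivatives have $L^2$ norms at most $2g$. By~\eqref{eq:defect}, $\|e(x)-m\cW e(x)\|=o(A)$. Lemma~\ref{lem:lin} completes the step.

\emph{Step 2: $\max\cE=o(A)$.} Let $x$ maximize $\cE$ on $[0,\tau]$. Then~\eqref{eq:energy} gives $\|e(x)-e(x-z)\|^2\le z\,\err(z)$, so this sequence is quiet. By Step 1, $\cE(x)\le C(1+\|e(x)\|)=o(A)$.

\emph{Step 3: every sequence is quiet.} For $z\le\min(KA,x)$, Eq.~\eqref{eq:energy} and Step 2 give $\|e(x)-e(x-z)\|^2\le KA\,[\max\cE+\err(KA)]=o(A^2)$.

Applying Step 1 to a maximizer of $\|e\|$ now gives $A=o(A)$, a contradiction. Hence
\begin{equation}\label{eq:rate}
\|a[T]-a^*\|\le(\|e(\tau)\|+1)/\tau\le C/\tau ,
\end{equation}
and $\cR\le(1+g)\|a[T]-a^*\|\le C/\tau$.

Finally, let $\lambda=1$. Since $\|a[T]\|^2\to q_*$, the density of $b+\cW a[T]$ is bounded below on $(0,1)$, uniformly for large $T$. As $a[T]\in T^{-1}\mathbb Z$, we get $\cR^2\ge c\int_0^1\mathrm{dist}(y,T^{-1}\mathbb Z)^2dy=c/(12T^2)$. \qed

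\section{Proof of Theorem~\ref{thm:div}}\label{app:div}

For $\rho\in[0,1]$, let $\cW_\rho=\rho\cW+\sqrt{1-\rho^2}\,\cW'$. Given a forward computation, let $h_\rho\in\cH$ be its output when it is run with $\cW_\rho$. By induction over the computation, the joint law of all its variables does not depend on $\rho$.

Each variable is also continuous in $\rho$ as an element of $\cH$. Multiplication by $\cW_\rho$ preserves this property. So does a coordinatewise function, because it can be approximated by bounded continuous functions in $L^2$ of the fixed law of its arguments.

Let $\epsilon=\|h_1-f(h_1)\|\le1$, $q=\|h_1\|^2$ and $\gamma(\rho)=\langle h_1,h_\rho\rangle$. The pair $(\cW h_1,\cW_\rho h_\rho)$ is centered Gaussian and independent of $b$, with variances $g^2q$ and covariance $g^2\rho\gamma(\rho)$. Both runs have residual $\epsilon$, so
\begin{equation}\label{eq:overlap}
|q-Q(q)|\le3\epsilon,\qquad\big|\gamma(\rho)-\Gamma_q(\rho\gamma(\rho))\big|\le3\epsilon .
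\end{equation}

Suppose that $\epsilon\to0$ along some sequence of computations. Along a subsequence, $q$ tends to a solution $\hat q$ of $Q(\hat q)=\hat q$. By the hypothesis and Lemma~\ref{lem:least}, $\Gamma_{\hat q}'(\hat q)>1$. So there is $\gamma_0\in(0,\hat q)$ with $\Gamma_{\hat q}(\gamma_0)<\gamma_0$. Far enough along the subsequence, $q>\gamma_0$ and $\Gamma_q(\gamma_0)+3\epsilon<\gamma_0$. Then $\gamma(1)=q>\gamma_0$, while $\gamma(0)\le\Gamma_q(0)+3\epsilon<\gamma_0$. By continuity, $\gamma(\rho)=\gamma_0$ for some $\rho$. For this $\rho$, Eq.~\eqref{eq:overlap} gives
\[
\gamma_0\le\Gamma_q(\rho\gamma_0)+3\epsilon\le\Gamma_q(\gamma_0)+3\epsilon<\gamma_0 ,
\]
a contradiction. This proves the first claim.

For the second claim, let $\lambda=1$ and suppose $\|a[t]-a[T]\|<\eta$ for all $t\in[\eta T,T]$. Then $\|N(x)-xa[T]\|\le\eta T$ on all of $[0,T]$. Let $y=b+\cW a[T]$, $Y(x)=X(x)-xy$ and $D=\max_{[0,T]}|Y|$. We have
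\[
\E D^2\le2\int_0^T\|Y\|\|Y'\|\le2g^2T(\eta T+1).
\]
Apply Lemma~\ref{lem:path}, which holds for every $g$, on $[0,T]$. Use~\eqref{eq:pa} and~\eqref{eq:pc} when $0<y<1$, \eqref{eq:pb} when $y\le0$, and~\eqref{eq:pd} when $y\ge1$. In each case $|N(T)-T\sigma(y)|\le3D+O(1)$. Thus $\cR(T,1)\le C\sqrt{\eta+1/T}$. For small $\eta$ and large $T$, this contradicts the first claim. \qed

\section{Proof of Theorem~\ref{thm:grad}}\label{app:grad}

Let $\ba^0=\sqrt{q_*}\,\mathbf 1$ and $\ba^{k+1}=f(\ba^k)$ be the finite-width versions of the iterates in Lemma~\ref{lem:eq}. We use the standard bound $\|\bW\|_2\le3g$, valid w.h.p., and the following form of Gordon's inequality.

\begin{fact}[\cite{gordon,toh}]\label{fact:gordon}
Let $\mathcal S\subset\mathbb R^n\times\mathbb R^n$ be a fixed compact set, and let $\mathbf z,\bh$ be independent standard Gaussian vectors. For every $t>0$,
\[
\PP\big(\exists(\bv,\mathbf w)\in\mathcal S:\bW\bv+\mathbf w=\mathbf 0\big)\le
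2\,\PP\Big(\min_{\mathcal S}\big[\,\big|g|\bv|_n\mathbf z+\mathbf w\big|_n+g\langle\bh,\bv\rangle_n\big]\le t\Big).
\]
\end{fact}

This is the half of the Gaussian min-max theorem that needs no convexity, with the maximum taken over the unit sphere. To include $\mathbf w$, apply that theorem to the variable $(\bv,\varepsilon\mathbf w)$ and let $\varepsilon\to0$.

\subsection{Invertibility for All Nearby Masks}

\begin{lem}\label{lem:inv}
Let $\chi_*<1$. There are $c_1,\epsilon>0$ such that, for every sufficiently large fixed $k$, w.h.p.\ the following holds. Every diagonal matrix $\bD$ with entries in $[0,1]$ that differs from $\bM=\bM(\ba^k)$ in at most $\epsilon n$ entries satisfies $|(\bI-\bD\bW)\bv|_n\ge c_1|\bv|_n$ for all $\bv$.
\end{lem}
\begin{proof}
Call such $\bD$ admissible. The constants in this proof do not depend on $k$. Let $\Pi$ be the orthogonal projection onto the span of $\ba^0,\dots,\ba^k$. Condition on $\bb$ and on $\bW\ba^0,\dots,\bW\ba^k$. Each $\ba^j$ is determined by $\bb$ and the earlier products, so $\bW$ is conditionally distributed as $\bW\Pi+\widetilde\bW\Pi^\perp$, with $\widetilde\bW$ an independent copy of $\bW$.

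Let $\mathcal B$ be the compact set of pairs $(\bv,\br)$ with $|\bv|_n=1$, $|\br|_n\le3g$ and $|\bv-\bD\br|_n\le c_1$ for some admissible $\bD$. We must show that w.h.p.\ no such pair has $\bW\bv=\br$. Apply Fact~\ref{fact:gordon} conditionally, to $\widetilde\bW$ and the pairs $(\Pi^\perp\bv,\bW\Pi\bv-\br)$. It then suffices to show that w.h.p.
\begin{equation}\label{eq:aux}
|\bm\zeta-\br|_n+g\langle\bh,\Pi^\perp\bv\rangle_n,\qquad\text{where }\ \bm\zeta=\bW\Pi\bv+g|\Pi^\perp\bv|_n\mathbf z,
\end{equation}
is bounded below on $\mathcal B$ by a positive constant.

The variables $a^0,\dots,a^k$ are linearly independent. Indeed, if $a^0,\dots,a^{j-1}$ are, then $a^j$ is nonconstant given $b,\cW a^0,\dots,\cW a^{j-2}$, and these determine $a^0,\dots,a^{j-1}$. So w.h.p.\ $\bm\zeta$ is a combination of $\bW\ba^0,\dots,\bW\ba^k,\mathbf z$ with coefficients bounded uniformly in $\bv$ and $n$. Fact~\ref{fact:tp} therefore applies uniformly in $\bv$ to empirical averages that are polynomial in $\bm\zeta$.

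Let $\mu=\langle\ba^k,\bv\rangle_n$. In these averages, $\bm\zeta$ behaves as a Gaussian of variance $g^2$ whose covariance with $\cW a^k$ is $g^2\mu$, the pair being independent of $b$. Since $\|a^k\|^2=q_*$, the computations of Lemma~\ref{lem:lin} give
\[
\langle\ba^{k+1},\bM\bm\zeta\rangle_n=(\chi_*-\beta)\mu+o(1),\qquad|\bM\bm\zeta|_n\le\sqrt{\chi_*}+C|\mu|+o(1).
\]
Hence, up to $o(1)$,
\[
|\bv-\bM\bm\zeta|_n\ge\max\big\{(1-\chi_*+\beta)|\mu|-\|a^{k+1}-a^k\|,\ \ 1-\sqrt{\chi_*}-C|\mu|\big\}.
\]
For large $k$ it follows that w.h.p.\ $|\bv-\bM\bm\zeta|_n\ge c_0>0$ for all unit $\bv$.

The empirical fourth moments of $\bm\zeta$ and $\bh$ converge to $3g^4$ and $3$. By Cauchy--Schwarz, $|(\bD-\bM)\bm\zeta|_n$ and $|(\bD-\bM)\bh|_n$ are at most $C\epsilon^{1/4}$. Put $\eta=c_1+C\epsilon^{1/4}$. On $\mathcal B$ we then have
\[
\big|\bv-\bM\bm\zeta-\bD(\br-\bm\zeta)\big|_n\le\eta ,
\]
so $|\br-\bm\zeta|_n\ge c_0-\eta$. Since $\bh$ is independent of everything else, $\langle\bh,\Pi\bv\rangle_n$ and $\langle\bh,\bM\bm\zeta\rangle_n$ are uniformly $o(1)$, and $g|\bM\bh|_n\to\sqrt{\chi_*}$. The last display thus also gives
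\[
g|\langle\bh,\Pi^\perp\bv\rangle_n|\le(\sqrt{\chi_*}+C\eta)\,|\br-\bm\zeta|_n+C\eta .
\]
So~\eqref{eq:aux} is at least $(1-\sqrt{\chi_*}-C\eta)(c_0-\eta)-C\eta$, which is positive when $c_1$ and $\epsilon$ are small.
\end{proof}

\subsection{The Exact Equilibrium}

Say that coordinate $i$ \emph{switches} between $\ba$ and $\ba'$ unless $(\bW\ba+\bb)_i$ and $(\bW\ba'+\bb)_i$ lie in the same component of $\mathbb R\setminus\{0,1\}$. For fixed $j$ and $0<r\le1$, w.h.p.
\begin{equation}\label{eq:switch}
|\ba-\ba^j|_n\le r\ \Longrightarrow\ \text{at most $C\sqrt r\,n$ coordinates switch between $\ba$ and $\ba^j$},
\end{equation}
with $C$ independent of $j$. Indeed, at most $C\sqrt r\,n$ coordinates of $\bW\ba^j+\bb$ lie within $\sqrt r$ of $\{0,1\}$, and at most $9g^2rn$ coordinates move by $\sqrt r$ or more.

Fix $r<\sqrt{q_*}/2$ with $2C\sqrt{2r}\le\epsilon$. Then fix $k$ so large that Lemma~\ref{lem:inv} holds, $\|a^k-a^*\|<r$ and $\|a^{k+1}-a^k\|<c_1r/2$. Let $B$ be the closed ball of radius $2r$ about $\ba^k$, and let $F(\ba)=\ba-f(\ba)$. For $\ba,\ba'\in B$ we have $f(\ba)-f(\ba')=\bD\bW(\ba-\ba')$ with $\bD$ admissible, by~\eqref{eq:switch}. Hence w.h.p.
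\begin{equation}\label{eq:expand}
|F(\ba)-F(\ba')|_n\ge c_1|\ba-\ba'|_n\qquad(\ba,\ba'\in B).
\end{equation}
Since $|F(\ba^k)|_n<c_1r/2$, the minimum of $|F|_n$ over $B$ is attained in the interior. There $F$ is an open map by invariance of domain, so the minimum is zero. This gives a fixed point $\ba^*$ that is unique in $B$ and lies within $r/2$ of $\ba^k$. In particular $\ba^*\ne\mathbf 0$.

Almost surely, no nonzero fixed point has a pre-activation equal to $0$ or $1$. To see this, fix which coordinates equal $0$, equal $1$, or lie in between. The candidate fixed point is almost surely determined by $\bb$ and the rows of $\bW$ in the last group. Every other pre-activation is then conditionally a nondegenerate Gaussian, and there are finitely many choices of groups. The implicit function theorem now gives smoothness and $\partial\ba^*/\partial\bb=\bJ(\ba^*)$.

For $\tau\ge\tau_0$, Eq.~\eqref{eq:rate} and Fact~\ref{fact:tp} give $\ba[T]\in B$ w.h.p. Then~\eqref{eq:expand} and Theorem~\ref{thm:conv} give $|\ba[T]-\ba^*|_n\le C/\tau$.

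\subsection{The Error of the Implicit Jacobian}

The masks $\bM_T=\bM(\ba[T])$ and $\bM_*=\bM(\ba^*)$ are admissible, so both Jacobians have norm at most $1/c_1$. We have
\[
\bJ(\ba[T])-\bJ(\ba^*)=(\bI-\bM_T\bW)^{-1}(\bM_T-\bM_*)(\bI-\bW\bM_*)^{-1},
\]
where $(\bI-\bW\bM_*)^{-1}=\bI+\bW\bJ(\ba^*)$. The outer factors and their inverses are bounded. So $n^{-1}\|\bJ(\ba[T])-\bJ(\ba^*)\|_F^2$ is within constant factors of the fraction of entries in which the two masks differ.

Approximate $\ba^*$ by $\ba^j$, using~\eqref{eq:expand} and~\eqref{eq:switch}, and let $j\to\infty$ after $n\to\infty$. By Fact~\ref{fact:tp}, this fraction converges in probability to
\[
\pi_T=\PP\big(\mathbf 1\{0<b+(1+\kappa)Y+\cW h^\perp<1\}\ne\mathbf 1\{0<b+Y<1\}\big),
\]
where $Y=\cW a^*$ and $a[T]-a^*=\kappa a^*+h^\perp$. The variables $b$, $Y$, $\cW h^\perp$ are independent, and $|\kappa|+\|h^\perp\|\le C/\tau$ by~\eqref{eq:rate}.

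Given $b$, rescaling $Y$ by $1+\kappa$ moves it across a given level with probability at most $C|\kappa|$, because $|z|e^{-z^2/2}$ is bounded. Adding $\cW h^\perp$ does so with probability at most $C\|h^\perp\|$. Hence $\pi_T\le C/\tau$.

For the IF model, $h^\perp=a[T]-(1+\kappa)a^*$ with $a[T]\in T^{-1}\mathbb Z$. For large $T$, the variable $(1+\kappa)a^*$ has a density bounded below on $(0,\frac12)$. So $c/T\le\|h^\perp\|\le C/T$. Fix $C_1$ with $\PP(|b|\le C_1)>0$. The event $\{|b|\le C_1,\ -1/T<b+Y<0\}$ has probability at least $c/T$, and on it $|\kappa Y|\le C_2/T$. Independently, $T\cW h^\perp\in[C_2+1,C_2+2]$ with probability at least $c$. When both events occur and $T$ is large, the masks differ. Thus $\pi_T\ge c/T$. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Enlarge $\cH$ so that it carries all the $b^l$ and one operator $\cW_l$ per layer, built from independent Gaussian sequences. Every solution $(q_l)$ is strictly positive, since $\PP(b^1>0)>0$. Abbreviate $\chi_l=\chi_l(q_{l-1})$, and let $\Gamma^{(l)}$ be the overlap function of layer $l$ at $q_{l-1}$. The composition $\Gamma=\Gamma^{(L)}\circ\dots\circ\Gamma^{(1)}$ is increasing and strictly convex on $[0,q_L]$, with $\Gamma(q_L)=q_L$ and $\Gamma'(q_L)=\prod_l\chi_l$.

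\emph{Subcritical case.} The proof of Lemma~\ref{lem:eq}, applied to $f_L\circ\dots\circ f_1$, gives $a_l^*=f_l(a_{l-1}^*)$ with $\|a_l^*\|^2=q_l$. Let $\widetilde N_l=N_l$ for $l<L$, and let $\widetilde N_L$ be the delayed count. Put
\[
X_l(x)=xb^l+\cW_l\widetilde N_{l-1}(x),\qquad U_l=X_l-N_l,\qquad e_l(x)=\widetilde N_l(x)-xa_l^*.
\]
Lemmas~\ref{lem:path} and~\ref{lem:flat} hold in each layer, and so does~\eqref{eq:defect} with $\zeta_l=\cW_le_{l-1}$. To repeat Steps 1--3 of Appendix~\ref{app:rate} for $e=(e_l)\in\cH^L$, we need only the analogues of~\eqref{eq:energy} and Lemma~\ref{lem:lin}.

For an interval $I$, let $r_l=\Delta_I\widetilde N_l/\ell$. The derivation of~\eqref{eq:block} gives
\[
\E\,\Delta_IU_l^+\le\ell\big[\Psi_l(\|r_{l-1}\|^2)-\tfrac12\|r_l\|^2\big]+2\,\E D_{l,I}+C .
\]
Regularity makes $\Psi_l$ concave, so the bracket is at most
\[
S_l(q_{l-1})+\tfrac12\chi_l(\|r_{l-1}\|^2-q_{l-1})-\tfrac12(\|r_l\|^2-q_l).
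\]
Gaussian integration by parts gives, up to a bounded error,
\[
\E\,a_l^*\Delta_IU_l=\ell\big[S_l(q_{l-1})+\chi_l\langle a_{l-1}^*,r_{l-1}-a_{l-1}^*\rangle-\langle a_l^*,r_l-a_l^*\rangle\big].
\]
Subtracting, we see that $V_l=\E(U_l^+-a_l^*U_l)$ satisfies
\[
\Delta_IV_l\le\tfrac\ell2\big(\chi_l\|r_{l-1}-a_{l-1}^*\|^2-\|r_l-a_l^*\|^2\big)+2\,\E D_{l,I}+C .
\]
Also $0\le V_l\le C(1+\|e\|)$, by the analogue of~\eqref{eq:U}.

Since $\prod_l\chi_l<1$, the cyclic system $w_l=2+\chi_{l+1}w_{l+1}$ has a positive solution. For $\cE=\sum_lw_lV_l$, the main terms above add up to $-\|\Delta_Ie\|^2/\ell$. Subdividing $I$ and averaging over scales as in Lemma~\ref{lem:diss} gives~\eqref{eq:energy}.

For the linear estimate, write $\cW_la_{l-1}^*=g_l\sqrt{q_{l-1}}\,Z$. Differentiating the Gaussian density gives $g_l^2\,\E[m_l(Z^2-1)]=2q_{l-1}\chi_l'(q_{l-1})\le0$. Decomposing $h$ along $a_{l-1}^*$, we get $\|m_l\cW_lh\|\le\sqrt{\chi_l}\|h\|$ for all $h$. Hence
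\[
\|e_l\|\le\sqrt{\chi_l}\,\|e_{l-1}\|+\|e_l-m_l\cW_le_{l-1}\|.
\]
Going once around the cycle gives $\|e\|\le C\sum_l\|e_l-m_l\cW_le_{l-1}\|$. Steps 1--3 now yield $\|e\|\le C$, and so $\cR\le C/\tau$.

\emph{Supercritical case.} Suppose that the residual tends to zero along a sequence of pairs $(T,\lambda)$. Along a subsequence, the squared norms of the rates converge to a solution $(q_l)$. Since $\Gamma'(q_L)>1$, there is $\gamma_0\in(0,q_L)$ with $\Gamma(\gamma_0)<\gamma_0$. Perturb only $\cW_1$, as in Appendix~\ref{app:div}, and let $\gamma(\rho)$ be the overlap of the last layers of the two runs. Applying the overlap estimate~\eqref{eq:overlap} in each layer gives $\gamma(\rho)=\Gamma(\rho\gamma(\rho))+o(1)$, uniformly over those $\rho$ with $\rho\gamma(\rho)\in[0,\gamma_0]$. Eventually, therefore, $\gamma(0)<\gamma_0<\gamma(1)$ and $\gamma$ never equals $\gamma_0$. This contradicts the continuity of $\gamma$. \qed

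\section{Proof of Proposition~\ref{pro}}\label{app:pro}

Let $\phi(\nu)=\PP(0<\nu Z<1)$ and $\psi(\nu)=\E(\nu Z-1)^+$. Since $y\sigma(y)=\sigma(y)^2+(y-1)^+$, Gaussian integration by parts gives $\E\sigma(\nu Z)^2=\nu^2\phi(\nu)-\psi(\nu)$. With $\nu^2=\nu_0^2+g^2q$, the equation $Q(q)=q$ is therefore equivalent to
\begin{equation}\label{eq:gauss}
(1-\chi(q))\,q=\nu_0^2\phi(\nu)-\psi(\nu).
\end{equation}
The right side is strictly decreasing in $\nu$, positive at $\nu_0$, and negative for large $\nu$. So it has a unique zero $\nu_c>\nu_0$. If $\nu_*$ corresponds to $q_*$, then $\chi_*-1$ has the sign of $\nu_*-\nu_c$.

The number $\nu_*$ is the least $\nu\ge\nu_0$ with $\nu^2-\nu_0^2=g^2\,\E\sigma(\nu Z)^2$, so it is strictly increasing in $g$. At $g=g_c$, the value $\nu_c$ solves~\eqref{eq:gauss} with $\chi=1$. By Lemma~\ref{lem:least} it is the least solution, so $\nu_*=\nu_c$ there. Finally, $\phi<\frac12$ gives $g_c>\sqrt2$. \qed

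\section{Discussion of Limitations}

The results concern independent Gaussian weights and static inputs. They do not cover trained weights or convolutional weight sharing. The width tends to infinity before the number of time steps does, so we make no claim about a fixed finite network as $T\to\infty$. The constant in the rate comes from an argument by contradiction and is not explicit, and we give no rate at the critical point. For inputs that are not regular, such as those with a strongly negative bias, Theorems~\ref{thm:conv}--\ref{thm:grad} still apply, but they leave the range $\chi_*\le1<\bar\chi$ undecided.

\end{document}
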